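\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Frequent Projections:\\ Time--Data Tradeoffs for Stochastic Estimation\\ from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study projected stochastic gradient descent (PSGD) for recovering a structured parameter in $\R^p$ from $n$ observations $y_i=f(\ip{x_i}{\theta^*})$, with Gaussian features and an unknown link $f$. Full gradient methods reach squared error $O(\sigma^2n_0/n)$, where $\sigma^2$ is the effective noise and $n_0$ is the statistical dimension of the descent cone. Oymak and Soltanolkotabi conjectured the same for PSGD. We show that PSGD is governed by a different invariant $\Delta(\alpha)$, which grows from $n_0$ to the linear dimension of the cone as the step size $\alpha$ decreases. Up to a factor of four, it is an exponentially tilted mean of the conic intrinsic volumes. Their iteration has an error floor of order $\sigma^2(n_0/n+\Delta(1/p)/p)$. With the data split into $T$ equal batches, the best error over all step size schedules and iterate averages has order $\sigma^2\Delta(1/T)/n$. The upper bounds hold for every convex constraint. The lower bounds hold for every conic constraint, and for every convex constraint when the noise is small. The conjecture fails already for one-bit observations of a sparse vector. Finally, we prove that relaxing the projection restores the error $\sigma^2n_0/n$, with leading constant one and at the same cost per step.
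\end{abstract}

\section{Introduction}

Many learning problems ask for a parameter $\theta^*\in\R^p$ given features $x_i\in\R^p$ and responses
\begin{equation}\label{model}
y_i=f(\ip{x_i}{\theta^*}),\qquad i=1,\dots,n,
\end{equation}
where the link $f$ is unknown and $n$ may be much smaller than $p$. A standard approach ignores the link and solves
\begin{equation}\label{ls}
\min_{\theta\in\Kc}\ \tfrac12\|y-X\theta\|^2 .
\end{equation}
Here $X$ has rows $x_i$, and $\Kc$ is a sublevel set of a convex regularizer. For Gaussian features the nonlinearity acts like additive noise of some variance $\sigma^2$. The solution of \eqref{ls} estimates a multiple of $\theta^*$ with squared error $O(\sigma^2n_0/n)$, where $n_0$ measures the size of the descent cone \cite{PV,TAH}. Oymak and Soltanolkotabi \cite{OS} showed that projected gradient descent reaches this accuracy at a linear rate.

Large problems are usually solved by stochastic schemes, which read a few samples, take a gradient step and project. For such a scheme the analysis of \cite{OS} gives an error floor of order $\sigma^2$. Its authors conjectured that the true floor is $\sigma^2n_0/n$, and singled out this gap as an important open problem. The underlying question is how much of the prior information in $\Kc$ a stochastic method can use.

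In this paper we answer that question for every convex descent cone. Each projection subtracts a normal vector from the iterate. These corrections lie in a common cone, so they accumulate into a bias while the gradient noise averages out. We identify the geometric quantity that measures this bias, and we prove matching upper and lower bounds in terms of it. For an $s$-sparse parameter, the conclusion is that splitting the data over $T$ projected steps costs as much as raising the sparsity from $s$ to $sT$.

\section{Precise measures for stochastic schemes}

The features are i.i.d.\ $\mathcal N(0,I_p)$, the norm $\|\cdot\|$ is Euclidean, and $\|\theta^*\|=1$. The link may use independent randomness for each sample, so noisy linear regression is included. We write $g$ for a standard Gaussian vector in $\R^p$ and $\Pc_A$ for the projection onto a closed convex set $A$. The first two definitions follow \cite{OS,ALMT}.

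\begin{definition}[Nonlinearity parameters]
Let $\mu=\E[y\ip{x}{\theta^*}]$, $w=y-\mu\ip{x}{\theta^*}$ and $\sigma^2=\E w^2$. We assume $\E w^4\le\kappa^4\sigma^4$ for some $\kappa\ge1$.
\end{definition}

\begin{definition}[Descent cone and statistical dimension]
Let $\Kc$ be a closed convex set containing $\mu\theta^*$, such as $\{\theta:\mathcal R(\theta)\le\mathcal R(\mu\theta^*)\}$ for a convex regularizer $\mathcal R$. Let $\Dc=\Kc-\mu\theta^*$, let $\Cc$ be the closed conic hull of $\Dc$, and let $n_0=\E\|\Pc_\Cc(g)\|^2$. We call the constraint \emph{conic} if $\Dc=\Cc$.
\end{definition}

The number $n_0$ is within one of the squared Gaussian width used in \cite{OS}. It equals the maximum of $2\E\ip gv-\E\|v\|^2$ over $\Cc$-valued functions $v$ of $g$. A stochastic scheme with step size $\alpha$ remembers about $1/\alpha$ steps, and a bias can be reused in all of them. This suggests discounting the mean of $v$ by $\alpha$. Write $\Var(v)=\E\|v-\E v\|^2$.

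\begin{definition}[Dimension at step size $\alpha$]\label{defD}
For $0<\alpha\le1$, let
\[
\Delta(\alpha)=\max_v\ \Big\{2\,\E\ip{g}{v}-\Var(v)-\alpha\|\E v\|^2\Big\},
\]
where $v=v(g)$ ranges over square integrable functions with values in $\Cc$.
\end{definition}

We verify in Section \ref{seckey} that $\Delta(\alpha)$ is nonincreasing, that $\alpha\Delta(\alpha)$ is nondecreasing, and that
\begin{equation}\label{basic}
\Delta(1)=n_0,\qquad \Delta(0+)=\dim\Cc,\qquad n_0\le\Delta(\alpha)\le\min\{p,\,n_0/\alpha\}.
\end{equation}

The conic intrinsic volumes $\mathsf v_0,\dots,\mathsf v_p$ of $\Cc$ form a probability distribution with mean $n_0$ \cite{ALMT,MT}. For a polyhedral cone, $\mathsf v_k$ is the probability that $\Pc_\Cc(g)$ lies in the relative interior of a $k$-dimensional face. Our first result shows that $\Delta$ depends on the upper tail of this distribution.

\begin{theorem}\label{thmvol}
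For every closed convex cone and every $0<\alpha\le1$,
\[
\frac12\,\Delta(\alpha)\ \le\ \frac{\sum_k k\,\mathsf v_k\,\alpha^{-k/2}}{\sum_k \mathsf v_k\,\alpha^{-k/2}}\ \le\ 4\,\Delta(\alpha).
\]
\end{theorem}

\section{Precise rates for projected stochastic schemes}\label{secres}

All schemes start from a point $\theta_0\in\Kc$, and $h_\tau=\theta_\tau-\mu\theta^*$ denotes the error. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$. The symbols $\lesssim$ and $\asymp$ hide such constants. Throughout this section we assume that $n_0$ exceeds a sufficiently large constant.

\subsection{PSGD on a fixed data set}

The scheme of \cite{OS} draws an index $i$ with probability $\|x_i\|^2/\|X\|_F^2$, independently at each step, and sets
\begin{equation}\label{kacz}
\theta_{\tau+1}=\Pc_\Kc\Big(\theta_\tau+\frac{y_i-\ip{x_i}{\theta_\tau}}{\|x_i\|^2}\,x_i\Big).
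\end{equation}

\begin{theorem}\label{thmfixed}
Assume $n\ge Cn_0$ and set
\[
\Phi=\frac{n_0}{n}+\frac{\Delta(1/p)}{p}.
\]
With probability at least $0.99-2ne^{-cp}$ over the data, the following statements hold for all $\theta_0\in\Kc$. Expectations are over the random indices.
\begin{itemize}
\item[(i)] For every $\tau$, $\ \E\|h_\tau\|^2\le(1-c/p)^\tau\|h_0\|^2+C\sigma^2\Phi$.
\item[(ii)] If the constraint is conic, then $\displaystyle\liminf_{N\to\infty}\frac1N\sum_{\tau<N}\E\|h_\tau\|^2\ge c\,\sigma^2\Phi$.
\end{itemize}
\end{theorem}

Thus the conjectured floor is correct exactly when $n\lesssim pn_0/\Delta(1/p)$. Part (i) improves on the floor $\sigma^2$ of \cite{OS} whenever $n\gg n_0$ and $\Delta(1/p)\ll p$. Proposition \ref{propsmall} extends part (ii) to all convex constraints at small noise. For the $\ell_1$ ball we do not need the noise to be small.

\begin{theorem}\label{thml1}
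Fix a link with $\mu\neq0$ and $\sigma>0$, for instance $f=\operatorname{sgn}$, and let the constants depend on it. Let $\Kc$ be the $\ell_1$ ball of radius $\|\mu\theta^*\|_1$. Suppose that $\theta^*$ has $s$ nonzero entries, where $C\le s\le p/2$, that $\|\theta^*\|_1\ge\sqrt s/2$, and that $n\ge Cn_0$. Then, with probability at least $0.98-3ne^{-cp}$, the iterates \eqref{kacz} obey
\[
\liminf_{N\to\infty}\frac1N\sum_{\tau<N}\E\|h_\tau\|^2\ge c .
\]
\end{theorem}

This disproves the conjecture, including in the regime $n_0\ll n\ll p$. The simulation offered for it in \cite{OS} keeps $n_0/n$ fixed, so it does not test the dependence on this ratio.

\subsection{Arbitrary step sizes, batches and averaging}

One might hope to remove the floor by decreasing the steps or by averaging the iterates. To study this, split the data into $T$ batches $(X_\tau,y_\tau)$ of size $b=n/T$ and run
\begin{equation}\label{sgd}
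\theta_{\tau+1}=\Pc_\Kc\Big(\theta_\tau+\frac{\alpha_\tau}{b}X_\tau^T(y_\tau-X_\tau\theta_\tau)\Big),\qquad 0\le\tau<T.
\end{equation}
A \emph{schedule} is a deterministic sequence $\alpha_\tau\in[0,1]$. The population Hessian is the identity, so $\alpha_\tau=1$ is a full step. An \emph{average} is a convex combination of $\theta_0,\dots,\theta_T$ with deterministic weights. Both may be chosen with knowledge of $\Kc$, $f$ and $\theta^*$.

\begin{theorem}\label{thmpass}
Let $a_\tau=\E\|h_\tau\|^2$ for the iterates \eqref{sgd}.
\begin{itemize}
\item[(i)] For every convex constraint, each step with $\alpha_\tau>0$ satisfies
\begin{equation}\label{rec}
a_{\tau+1}\le(1-\alpha_\tau)a_\tau+\frac{\alpha_\tau^2}{b}\Big(\sqrt{\Delta(\alpha_\tau)}+C\Big)^2(\sigma^2+a_\tau).
\end{equation}
Moreover, some schedule achieves $a_T\le C(\sigma^2+\|h_0\|^2)\,\Delta(1/T)/n$.
\item[(ii)] If the constraint is conic, then for every schedule and every average $\bar\theta$,
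\[
\E\|\bar\theta-\mu\theta^*\|^2\ \ge\ c\,\min\Big\{\|h_0\|^2,\ \sigma^2\,\frac{\Delta(1/T)}{n}\Big\}.
\]
\item[(iii)] If the constraint is conic and $n\le c\,\Delta(1/T)$, then $a_T\ge\|h_0\|^2/4$ for every schedule, even when $\sigma=0$.
\end{itemize}
\end{theorem}

When $\|h_0\|\lesssim\sigma$, the bound in (ii) is attained up to a constant, either by the schedule in (i) or by not moving. Parts (i) and (iii) also locate the noiseless sample threshold at $n\asymp\Delta(1/T)$. In both respects $\Delta(1/T)$ plays the role for PSGD that $n_0$ plays for \eqref{ls}. The constant in \eqref{rec} is exact in a natural regime.

\begin{corollary}\label{corexact}
Run \eqref{sgd} on an infinite stream with a constant step size $\alpha$. Consider a sequence of conic problems with $\sigma>0$ and bounded $\kappa$, along which
\[
n_0\to\infty,\qquad b\to\infty,\qquad \alpha\Delta(\alpha)/b\to\gamma\in(0,1),\qquad \Delta(\alpha/2)/\Delta(\alpha)\to2 .
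\]
Then the upper and lower limits as $\tau\to\infty$ of both $\E\|h_\tau\|^2$ and $\|\E h_\tau\|^2$ equal $(1+o(1))\,\sigma^2\gamma/(1-\gamma)$.
\end{corollary}

In this regime the error is asymptotically all bias. A lower bound in terms of $\Cc$ cannot hold for all convex sets at a fixed noise level, because shrinking $\Kc$ towards $\mu\theta^*$ does not change $\Cc$. As in the theory of constrained denoising \cite{OH}, the cone is attained at small noise.

\begin{proposition}\label{propsmall}
Let $\Kc$ be any convex constraint. Replace $f(z)$ by $\mu z+\varepsilon(f(z)-\mu z)$ and $h_0$ by $\varepsilon h_0$. For all sufficiently small $\varepsilon>0$, Theorem \ref{thmfixed}(ii) and Theorem \ref{thmpass}(ii),(iii) hold for the new problem, with their right sides divided by four. The threshold for $\varepsilon$ depends on the problem, and in Theorem \ref{thmfixed} on the data, but not on the schedule or the average.
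\end{proposition}

\subsection{Relaxed projections}

The loss comes from the way the projection is applied. With $b=1$, the unprojected iterate of \eqref{sgd} receives a gradient of weight $\alpha_\tau$ and a correction towards $\Kc$ of weight one. Give both the same weight, starting from $z_0=\theta_0$:
\begin{equation}\label{relax}
z_{\tau+1}=z_\tau+\alpha_\tau\big(y_\tau-\ip{x_\tau}{\theta_\tau}\big)x_\tau+\alpha_\tau(\theta_\tau-z_\tau),\qquad\theta_{\tau+1}=\Pc_\Kc(z_{\tau+1}).
\end{equation}
Each step uses one new sample and one projection. The iteration itself is known, as a relative of dual averaging \cite{Xiao} and as SGD on the normal map \cite{MQ}. We prove the following guarantee for it.

\begin{theorem}\label{thmrelax}
Let $\Kc$ be any convex constraint, let $\eta>0$, and put $\bar n=(1+\eta)(n_0+Cn_0^{2/3})$. For every schedule, the iterates \eqref{relax} obey $\E\|h_\tau\|^2\le\bar a_\tau$, where
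\[
\bar a_0=(1+1/\eta)\|h_0\|^2,\qquad \bar a_{\tau+1}=(1-\alpha_\tau)^2\bar a_\tau+\alpha_\tau^2\,\bar n\,(\sigma^2+\bar a_\tau).
\]
With $\alpha_\tau=\bar a_\tau/(\bar a_\tau+\bar n(\sigma^2+\bar a_\tau))$ and $0<\delta<\bar a_0$, we have $\E\|h_n\|^2\le\delta$ as soon as
\[
n\ \ge\ \bar n\,\sigma^2/\delta+(\bar n+1)\log(\bar a_0/\delta).
\]
\end{theorem}

If $n\gg n_0\gg1$ and $\|h_0\|\lesssim\sigma$, one pass therefore gives error at most $(1+o(1))\sigma^2n_0/n$. This is the conjectured bound with constant one. If $\sigma=0$, the bound contracts by $1-1/(\bar n+1)$ per sample. This is the randomized Kaczmarz rate \cite{SV} with $p$ replaced by about $n_0$.

\section{Examples}

\subsection{Sparse vectors}

\begin{proposition}\label{propl1}
Let $\Cc$ be the descent cone of the $\ell_1$ norm at a vector with $s$ nonzero entries, $2\le s\le p/2$. Then $(1-1/s)J(\alpha)\le\Delta(\alpha)\le J(\alpha)$, where
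\[
J(\alpha)=\min_{\lambda\ge0}\Big\{s+\frac{s\lambda^2}{\alpha}+(p-s)\,\E(|g_1|-\lambda)_+^2\Big\}\ \asymp\ \frac s\alpha\log\Big(1+\frac{\alpha p}{s}\Big).
\]
If $\alpha p/s\to\infty$, then $\alpha J(\alpha)\sim2s\log(\alpha p/s)$.
\end{proposition}

Hence $\Delta(1/T)\asymp sT\log(1+p/(sT))$, which is the usual complexity at sparsity $sT$. For batches of size $b\le s$ we get $\Delta(1/T)/n\gtrsim\min\{1,p/n\}$, so no schedule or average benefits from sparsity. Corollary \ref{corexact} applies to this cone when $s$ and $\alpha p/s$ tend to infinity, with $\gamma=\lim 2s\log(\alpha p/s)/b$.

\subsection{Monotone vectors}

Let $\Kc=\{\theta:\theta(1)\le\dots\le\theta(p)\}$ and let $\theta^*$ be a constant vector. This constraint is conic, and $\sum_k\mathsf v_kt^k=t(t+1)\cdots(t+p-1)/p!$ \cite{RWD}. Theorem \ref{thmvol} gives
\[
\Delta(\alpha)\asymp\sum_{j=0}^{p-1}\frac1{1+j\sqrt\alpha}\asymp\alpha^{-1/2}\log(1+p\sqrt\alpha).
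\]
Here $n_0\asymp\log p$, and the conjectured floor for \eqref{kacz} holds exactly when $n\lesssim\sqrt p$. For $\|h_0\|\asymp\sigma$ and $\log^2p\lesssim n\le p$, the best single-sample version of \eqref{sgd} has error of order $\sigma^2\log p/\sqrt n$. The relaxed scheme has error $O(\sigma^2\log p/n)$.

\section{Prior Art}

The statistical dimension describes convex estimators \cite{ALMT,OH,PV,TAH} and full gradient methods \cite{ORS,OS}. For stochastic methods, the closest work falls into four groups.
\begin{itemize}
\item \textbf{Error floors.} The bounds of \cite{NSW,OS} involve the total gradient variance, which the constraint does not reduce. Matching upper and lower bounds are known for unconstrained least squares \cite{Zou}.
\item \textbf{Constraints in fixed dimension.} PSGD can fail to identify the active constraints \cite{DR}, and its constant-step average need not converge to the solution \cite{FB}. With decreasing steps, averaged PSGD is nevertheless asymptotically optimal under a nondegeneracy condition \cite{DDJ}. In our setting the population gradient vanishes at the solution, so strict complementarity fails.
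\item \textbf{Other stochastic schemes.} Sparse rates are available through non-Euclidean dual averaging \cite{ANW} and periodic thresholding \cite{JN}. Streaming message passing has been analyzed asymptotically for product priors \cite{MKTZ}. For general constraints, Flammarion and Bach \cite{FB} bound the variance term of dual averaging by $O(\sigma^2p/n)$, and leave a non-asymptotic gain from the constraint to future work.
\item \textbf{Geometry.} For very small steps, a projected Gaussian walk is close to a reflected diffusion \cite{BEL}, which suggests the limit $\Delta(0+)=\dim\Cc$. The generating function in Theorem \ref{thmvol} is the conic Wills functional of \cite{MT}. Intrinsic volumes of convex bodies have been related to statistical complexity in \cite{Mou,PZ}, and to the Gibbs measure of a projection-driven diffusion in \cite{Dar}.
\end{itemize}
To our knowledge, the following contributions are new.
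\begin{itemize}
\item \textbf{A two-sided law for every cone.} Our bounds are non-asymptotic and match for each cone separately. The lower bound covers all schedules and averages.
\item \textbf{The invariant $\Delta$.} We introduce this quantity and compute it from the intrinsic volumes.
\item \textbf{A guarantee with constant one for single-sample steps.} Theorem \ref{thmrelax} covers every convex constraint and has no dependence on $p$ beyond $n_0$.
\end{itemize}

\section{Conclusion and future directions}

The error of PSGD is set by $\Delta$, which can be far larger than the statistical dimension. Relaxing the projection removes the excess. Several questions remain.
\begin{itemize}
\item \textbf{Localization.} For non-conic sets at a fixed noise level, our only lower bound is Theorem \ref{thml1}. A general result would need a localized version of $\Delta$.
\item \textbf{Other schemes and features.} We have not treated momentum, data-dependent steps, penalties, nonconvex constraints or non-Gaussian features.
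\end{itemize}

\section{Proofs}

\subsection{Preliminaries}

Write $P=\Pc_\Cc$, $\psi(z)=\|Pz\|$ and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. Let $\Cc^\circ$ be the polar cone. By Moreau's theorem, $Pz$ is the unique point of $\Cc$ such that $z-Pz$ lies in $\Cc^\circ$ and is orthogonal to $Pz$. Also
\[
\psi(z)=\dist(z,\Cc^\circ)=\max\{\ip zh:\ h\in\Cc,\ \|h\|\le1\},
\]
so $\psi$ is sublinear and $1$-Lipschitz. Since $0\in\Dc\subset\Cc$, we have $\|\Pc_\Dc z\|^2\le\ip{z}{\Pc_\Dc z}$, and therefore
\begin{equation}\label{polar}
\|\Pc_\Dc z\|\le\psi(z)\le\|z-\nu\|\qquad\text{for all }\nu\in\Cc^\circ .
\end{equation}
We use three known facts.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, every unit $h\in\Cc$ satisfies $\big|\|Xh\|-\sqrt n\big|\le\sqrt{n_0}+1+t$ \cite{Gor}.
\item[(F2)] If $G$ is a standard Gaussian vector and $F$ is an $L$-Lipschitz map into $\R^p$, then $\E\psi(F(G)-\E F(G))\le\frac\pi2L\sqrt{n_0}$. Indeed, the Maurey--Pisier inequality \cite{Pis} bounds the left side by $\frac\pi2\E\psi(\nabla F(G)G')$ for an independent copy $G'$. Given $G$, the vector $\nabla F(G)G'$ is Gaussian with covariance at most $L^2I$.
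\item[(F3)] The law of $\|Pg\|^2$ is the mixture $\sum_k\mathsf v_k\chi^2_k$ \cite[Corollary 3.2]{MT}.
\end{itemize}

The first lemma isolates the effect of the nonlinearity, using the orthogonal splitting of \cite{PV,OS}.

\begin{lemma}\label{lemnoise}
Fix $h\in\R^p$ and let $\sigma_h^2=\sigma^2+\|h\|^2$. For a batch $X$ of $b$ samples with noise vector $w$, we can write, on an enlarged probability space,
\[
\tfrac1bX^T(w-Xh)=-h+\ell g+\zeta,\qquad \ell=\|w-Xh\|/b .
\]
Here $g$ is standard Gaussian and independent of $\ell$, and
\[
\E\zeta=0,\qquad\E\|\zeta\|^2\le C\sigma_h^2/b,\qquad\E\ell^2=\sigma_h^2/b,\qquad\E\ell\ge\sigma_h/\sqrt{b+C}.
\]
\end{lemma}

\begin{proof}
Let $r=w-Xh$, and let $Q$ project onto the span of $\theta^*$ and $h$. Then $r$ is independent of $X(I-Q)$. With an independent standard Gaussian $g'$, set
\[
g=(I-Q)X^Tr/\|r\|+Qg',\qquad\zeta=h+\tfrac1bQX^Tr-\ell Qg'.
\]
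If $r=0$, use a fixed unit vector in place of $r/\|r\|$. Given $r$, the vector $g$ is standard Gaussian. The definition of $\mu$ gives $\E[w_1x_1]=0$, so $\E[r_1x_1]=-h$ and $\E r_1^2=\sigma_h^2$. Also $\E r_1^4\le C\sigma_h^4$. Hence $\E\zeta=0$ and $b\,\E\|\zeta\|^2\le\E[r_1^2\|Qx_1\|^2]+2\sigma_h^2\le C\sigma_h^2$. Finally, H\"older's inequality gives $\E\|r\|\ge(\E\|r\|^2)^{3/2}/(\E\|r\|^4)^{1/2}\ge b\sigma_h/\sqrt{b+C}$.
\end{proof}

\subsection{Key lemma for controlling the projections}\label{seckey}

The next lemma splits Gaussian noise into a polar part, a centered part and a constant drift. This splitting gives our upper bounds. The lemma also supplies a test vector in $\Cc$, which gives our lower bounds.

\begin{lemma}[Certificate at level $\alpha$]\label{lemkey}
There are $u\in\Cc$ and a $1$-Lipschitz map $e:\R^p\to\R^p$ with $\E e(g)=0$ such that the following hold.
\begin{itemize}
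\item[(a)] $u+e(g)\in\Cc$, $\ g-e(g)-\alpha u\in\Cc^\circ$, and $-u\in\Cc^\circ$.
\item[(b)] $\Delta(\alpha)=\E\ip{g}{e(g)}=\E\|e(g)\|^2+\alpha\|u\|^2$.
\item[(c)] Every square integrable random vector $Y$ with $g-Y\in\Cc^\circ$ satisfies
\[
\Delta(\alpha)\le\Var(Y)+\|\E Y\|^2/\alpha,
\]
with equality for $Y=e(g)+\alpha u$.
\end{itemize}
\end{lemma}

\begin{proof}
The form $\Var(v)+\alpha\|\E v\|^2$ is the square of a Hilbert norm equivalent to the $L^2$ norm. Since $\E g=0$, the corresponding inner product of $g$ and $v$ is $\E\ip gv$. So the maximizer $v$ in Definition \ref{defD} exists: it is the projection of $g$, in this norm, onto the cone of $\Cc$-valued functions.

Put $u=\E v$, $e=v-u$ and $\nu=g-e-\alpha u$. Optimality says that $\E\ip{\nu}{v'}\le0$ for all $\Cc$-valued $v'$, with equality for $v'=v$. The equality gives (b). It also follows that $\nu\in\Cc^\circ$ and $\ip\nu v=0$ almost surely. Since $v+\nu=g+(1-\alpha)u$, Moreau's theorem yields $v=P(g+(1-\alpha)u)$. Thus $e$ is $1$-Lipschitz. Taking the mean of $\nu$ gives $-u\in\Cc^\circ$, which completes (a).

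For (c), use $\ip{g-Y}{v}\le0$ and Cauchy--Schwarz:
\[
\Delta(\alpha)=\E\ip gv\le\ip{\E Y}{u}+\E\ip{Y-\E Y}{e}\le\big(\Var(Y)+\|\E Y\|^2/\alpha\big)^{1/2}\Delta(\alpha)^{1/2}.
\]
The equality case is (b).
\end{proof}

The definition shows that $\Delta$ is nonincreasing and that $\Delta(1)=n_0$. By (c), $\alpha\Delta(\alpha)$ is a minimum of nondecreasing functions of $\alpha$. Taking $Y$ to be the projection of $g$ onto the span of $\Cc$ gives $\Delta\le\dim\Cc$. For $z$ in the relative interior of $\Cc$, the vector $P(g+tz)-tz$ converges to this $Y$ in $L^2$ as $t\to\infty$. Testing with $v=P(g+tz)$ gives $\Delta(0+)\ge\dim\Cc$. This proves \eqref{basic}.

Combining the two lemmas, a certificate at any level, with value $\Delta$, satisfies
\begin{equation}\label{test}
\E\ip{\ell g+\zeta}{u+e(g)}=\Delta\,\E\ell+\E\ip{\zeta}{e(g)}\ \ge\ \sigma_h\Big(\frac{\Delta}{\sqrt{b+C}}-C\sqrt{\frac\Delta b}\Big)\ \ge\ \frac{c\,\sigma_h\Delta}{\sqrt b}.
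\end{equation}
The last step uses that $\Delta\ge n_0$ is large.

\subsection{Proof of Theorem \ref{thmvol}}

Let $D$ be the ratio in the theorem, and put $\rho=1-\alpha$ and $\Delta=\Delta(\alpha)$. Let $\pi$ be the probability measure proportional to $\exp(-U)$, where
\[
U(z)=\tfrac12\|z\|^2-\tfrac\rho2\|Pz\|^2=\tfrac\alpha2\|z\|^2+\tfrac\rho2\dist^2(z,\Cc),\qquad\nabla U(z)=z-\rho Pz .
\]
We have $\E\exp(\rho\chi_k^2/2)=\alpha^{-k/2}$ and $\E[\chi_k^2\exp(\rho\chi_k^2/2)]=k\alpha^{-k/2-1}$. So (F3) gives $D=\alpha\E_\pi\|Pz\|^2$. Almost everywhere, the Jacobian of $P$ is symmetric with eigenvalues in $[0,1]$. Integration by parts then gives
\begin{equation}\label{dir}
\E_\pi\|\nabla P\|_F^2\le\E_\pi\operatorname{div}P=\E_\pi\ip{\nabla U(z)}{Pz}=D .
\end{equation}

Let $(Z_t)_{t\in\R}$ be the stationary solution of $dZ=-\nabla U(Z)\,dt+\sqrt2\,dB$, which is reversible with law $\pi$. Define
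\[
H_t=PZ_t,\qquad\bar H_t=\int_0^\infty \exp(-r)H_{t-r}\,dr,\qquad W=H-\bar H,\qquad G=Z-\rho\bar H .
\]
Then $d\bar H=W\,dt$ and $dG=-G\,dt+\sqrt2\,dB$. So $G$ is a stationary Ornstein--Uhlenbeck process, and each $G_t$ is standard Gaussian. Stationarity gives $\E W=0$ and $\E\ip{W}{\bar H}=0$. By the spectral theorem and \eqref{dir}, $\E\ip{H_0-H_{-r}}{H_0}\le rD$. Integrating over $r$ yields $\E\|W\|^2=\E\ip WH\le D$.

Set $\mathcal E=\E\|W\|^2+\alpha\E\|\bar H\|^2$. Since $D=\alpha(\E\|W\|^2+\E\|\bar H\|^2)$, we obtain
\[
D\le\mathcal E\le2D .
\]
Let $Y=W+\alpha\bar H$. Then $G-Y=Z-PZ$ lies in $\Cc^\circ$ and is orthogonal to $H$. Lemma \ref{lemkey}(c) gives
\[
\Delta\le\E\|W\|^2+\alpha^2\Var(\bar H)+\alpha\|\E\bar H\|^2\le\mathcal E\le2D .
\]

For the other direction, let $\varphi=\int_0^\infty T_re\,dr$, where $T_r$ is the Ornstein--Uhlenbeck semigroup. As $e$ is centered, $\|\varphi\|_{L^2}\le\|e\|_{L^2}$, and the generator maps $\varphi$ to $-e$. The function $t\mapsto\E\ip{\varphi(G_t)}{\bar H_t}$ is constant. Differentiating it gives $\E\ip{e(G)}{\bar H}=\E\ip{\varphi(G)}{W}$. Using Lemma \ref{lemkey}(a),(b), we conclude that
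\begin{align*}
\mathcal E=\E\ip YH=\E\ip GH&\le\E\ip{e(G)+\alpha u}{H}\\
&=\E\ip{e(G)+\varphi(G)}{W}+\alpha\ip{u}{\E\bar H}\le2\sqrt{\Delta\,\mathcal E}.
\end{align*}
Hence $D\le\mathcal E\le4\Delta$. \qed

\subsection{Proof of Theorem \ref{thmfixed}}\label{secfixed}

Let $(u,e)$ be the certificate at level $1/p$ and let $\Delta=\Delta(1/p)$, so that $\|u\|^2\le p\Delta$. Apply Lemma \ref{lemnoise} to each sample with $h=0$, writing $w_ix_i=|w_i|g_i+\zeta_i$. Put
\[
q_i=\|x_i\|^2,\quad F=\|X\|_F^2,\quad e_i=e(g_i),\quad v_i=u+e_i,\quad Y_i=|w_i|(e_i+u/p)+\zeta_i .
\]
Then $v_i\in\Cc$ and $w_ix_i-Y_i\in\Cc^\circ$.

\medskip\noindent\textbf{A good event.} With the stated probability, the following all hold:
\begin{align}
&p/2\le q_i\le2p\ \text{ for all }i,\qquad\tfrac12\sqrt n\|h\|\le\|Xh\|\le2\sqrt n\|h\|\ \text{ for all }h\in\Cc,\label{E1}\\
&c\sigma\sqrt{nn_0}\le\psi(\pm X^Tw)\le C\sigma\sqrt{nn_0},\label{E2}\\
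&\textstyle\sum_i\|e_i\|^2\le Cn\Delta,\qquad\sum_i\|Y_i\|^2\le Cn\sigma^2\Delta,\qquad\psi(\sum_iY_i)\le Cn\sigma\sqrt\Phi,\label{E3}\\
&\textstyle\sum_iw_i\ip{x_i}{v_i}\ge cn\sigma\Delta-C\sigma\sqrt{np\Delta}.\label{E4}
\end{align}
Here \eqref{E1} follows from chi-squared concentration and (F1). For \eqref{E2}, Lemma \ref{lemnoise} with $b=n$ gives $X^Tw=\|w\|g+n\zeta$ with $\E\|n\zeta\|^2\le Cn\sigma^2$. Now apply Chebyshev's inequality to $\|w\|^2$ and to $\psi(\pm g)$, which has variance at most one, and use that $n_0$ is large.

The bounds \eqref{E3} follow from Markov's inequality. For the last one, note that given $w$, the sum $\sum_i|w_i|e(g_i)$ is a centered $\|w\|$-Lipschitz function of $(g_i)$. So (F2) gives
\[
\textstyle\E\,\psi(\sum_iY_i)\le\frac\pi2\sigma\sqrt{nn_0}+n\sigma\|u\|/p+C\sigma\sqrt n\le Cn\sigma\sqrt\Phi .
\]
In \eqref{E4}, each summand has mean at least $c\sigma\Delta$ by \eqref{test}. Its second moment is at most
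\[
2\E[w_i^2\ip{x_i}{u}^2]+2\E[w_i^2\|x_i\|^2\|e_i\|^2]\le C\sigma^2p\Delta .
\]
This uses H\"older's inequality and the Gaussian concentration bound $(\E\|e_i\|^8)^{1/8}\le\sqrt\Delta+C$. Chebyshev's inequality gives \eqref{E4}. From now on we fix a realization in this event.

\medskip\noindent\textbf{Upper bound.} One step maps $h\in\Dc$ to $h_+=\Pc_\Dc(h+\xi)$, where $\xi=(w_i-\ip{x_i}{h})x_i/q_i$. By \eqref{polar} and the inequality $2ab\le a^2/2+2b^2$,
\[
\|h_+\|^2\le\Big\|h-\frac{\ip{x_i}{h}x_i}{q_i}+\frac{Y_i}{q_i}\Big\|^2\le\|h\|^2-\frac{\ip{x_i}{h}^2}{2q_i}+\frac{2\ip{h}{Y_i}}{q_i}+\frac{3\|Y_i\|^2}{q_i^2}.
\]
Average over $i$ with weights $q_i/F$, and use \eqref{E1} and \eqref{E3}:
\[
\E\|h_+\|^2\le\Big(1-\frac1{16p}\Big)\|h\|^2+\frac{C\sigma\sqrt\Phi}{p}\|h\|+\frac{C\sigma^2\Delta}{p^2}\le\Big(1-\frac1{32p}\Big)\|h\|^2+\frac{C\sigma^2\Phi}{p}.
\]
Iterating proves (i).

\medskip\noindent\textbf{Lower bound.} We may assume $\sigma>0$. Let $\Eb$ denote expectation over the indices and over a uniform time $\tau<N$. Write $h=h_\tau$, $d=h_{\tau+1}-h_\tau$, $R^2=\Eb\|h\|^2$ and $\bar h=\Eb h\in\Cc$. By telescoping and (i),
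\begin{equation}\label{tele}
\Eb d=o(1),\qquad\Eb\big[2\ip dh+\|d\|^2\big]=o(1)
\end{equation}
as $N\to\infty$, uniformly over bounded $h_0$. Since the constraint is conic, $\xi-d\in\Cc^\circ$. Therefore
\begin{equation}\label{vi}
\Eb\ip dv\ge\Eb\ip\xi v\qquad\text{for every random }v\in\Cc .
\end{equation}
We make three choices of $v$.

First take the unit vector $v$ in the direction of $P(X^Tw)$. Then \eqref{tele} and \eqref{vi} give $\psi(X^Tw)\le\ip{X\bar h}{Xv}+o(1)\le4nR+o(1)$. By \eqref{E2}, for large $N$,
\begin{equation}\label{low1}
R\ge c\sigma\sqrt{n_0/n}.
\end{equation}
This allows us to absorb the $o(1)$ terms below.

Next take $v=h$. Using \eqref{tele}, \eqref{E1}, \eqref{E2} and \eqref{low1}, we get
\[
\Eb\|d\|^2\le\frac2F\,\Eb\big[\|Xh\|^2-\ip{X^Tw}{h}\big]+o(1)\le\frac{CR^2}{p}.
\]

Finally take $v=v_i$, where $i$ is the index drawn at time $\tau$. The left side of \eqref{vi} is $\Eb\ip{d}{e_i}+o(1)\le CR\sqrt{\Delta/p}$. The right side equals
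\[
\frac1F\sum_iw_i\ip{x_i}{v_i}-\frac1F\sum_i\ip{x_i}{\bar h}\ip{x_i}{v_i}.
\]
We have $\sum_i\ip{x_i}{v_i}^2\le2\|Xu\|^2+4p\sum_i\|e_i\|^2\le Cnp\Delta$. So the second sum is at most $CnR\sqrt{p\Delta}$. By \eqref{low1}, the same bound holds for the error term in \eqref{E4}. Altogether $c\sigma\Delta/p\le CR\sqrt{\Delta/p}$, that is, $R^2\ge c\sigma^2\Delta/p$. With \eqref{low1} this proves (ii). The required size of $N$ is uniform over bounded $h_0$. \qed

\subsection{Proof of Theorem \ref{thml1}}

We keep the notation $\xi,d,R,\Eb$ of Section \ref{secfixed}. Let $S$ be the support of $\theta^*$, let $\varsigma=\operatorname{sgn}(\mu\theta^*)$, and let a prime denote restriction to $S^c$. The descent cone is
\begin{equation}\label{l1cone}
\Cc=\{h:\ \ip\varsigma h+\|h'\|_1\le0\}.
\end{equation}
With the stated probability we have \eqref{E1}, together with $\min_i\|x_i'\|^2\ge p/4$, $\|y\|^2+\|w\|^2\le Cn$ and $\|w\|_1\ge cn$. We may assume that $R$ is below a small constant, since otherwise there is nothing to prove. Telescoping terms vanish as $N\to\infty$ because $\Kc$ is bounded.

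\medskip\noindent\textbf{The projection removes little of each step.} The vector $\nu=\xi-d$ is normal to $\Kc$ at $\theta_{\tau+1}$. Hence $\ip{\nu}{\theta_{\tau+1}}=\|\mu\theta^*\|_1\|\nu\|_\infty$, and
\[
\|\theta_{\tau+1}\|^2+2\|\mu\theta^*\|_1\|\nu\|_\infty\le\|\theta_\tau+\xi\|^2\le\|\theta_\tau\|^2+y_i^2/q_i .
\]
Averaging gives $\Eb\|\nu\|_\infty\le C/(p\sqrt s)$. Consequently, for $s$ large and $R$ small,
\begin{equation}\label{moves}
\Eb\|d'\|\ge\Eb\|\xi'\|-\sqrt p\,\Eb\|\nu\|_\infty\ge\frac{\sqrt p}{2F}\big(\|w\|_1-2nR\big)-\frac{C}{\sqrt{ps}}\ge\frac c{\sqrt p}.
\end{equation}

\medskip\noindent\textbf{Such steps force a large error.} For $0<\beta<1$, let $A\subset\R^{S^c}$ be the $\ell_1$ ball of radius $\beta\sqrt s$. The function $\chi(z)=\frac12\|z\|^2-\frac12\dist^2(z,A)$ is convex with gradient $\Pc_A$. Let $V=\Pc_A(h')$, and let $\Omega$ be the event that $\|h_\tau\|\le\beta$ and $\|h_{\tau+1}\|\le\beta$. On $\Omega$, both $h'_\tau$ and $h'_{\tau+1}$ lie in $A$ by \eqref{l1cone}. Thus
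\[
\chi(h'_{\tau+1})-\chi(h'_\tau)\ge\ip V\xi-\ip V\nu+\tfrac12\|d'\|^2\mathbf 1_\Omega .
\]
We have $\Eb\ip V\nu\le\beta\sqrt s\,\Eb\|\nu\|_\infty\le C\beta/p$. The vector $V$ is a soft thresholding of $h'$. So $h-h'$ and $h-h'+V$ both lie in $\Cc$ and have norm at most $\|h\|$, which gives $\|XV\|\le4\sqrt n\|h\|$. It follows that
\[
|\Eb\ip V\xi|=F^{-1}|\Eb\ip{XV}{w-Xh}|\le CR/p .
\]
Averaging the inequality for $\chi$ now gives $\Eb[\|d'\|^2\mathbf 1_\Omega]\le C(R+\beta)/p$.

Moreover, $\Eb\|d\|^2\le\Eb\|\xi\|^2\le C/p$, and $\Omega^c$ has probability at most $2R^2/\beta^2+o(1)$. Cauchy--Schwarz and \eqref{moves} yield
\[
c\le\sqrt{R+\beta}+R/\beta+o(1).
\]
Taking $\beta$ to be a small constant bounds $R$ below by a constant. \qed

\subsection{Proofs of Theorem \ref{thmpass} and Corollary \ref{corexact}}

Let $\rho_\tau=1-\alpha_\tau$. Applying Lemma \ref{lemnoise} conditionally on the past gives
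\begin{equation}\label{step}
h_{\tau+1}=\Pc_\Dc\big(\rho_\tau h_\tau+\alpha_\tau(\ell_\tau g_\tau+\zeta_\tau)\big).
\end{equation}

\noindent\textbf{Part (i).} Condition on the past, drop the index, and take the certificate at level $\alpha$. By \eqref{polar},
\[
\|h_+\|\le\big\|\rho h+\alpha\ell\,(\alpha u+e(g))+\alpha\zeta\big\| .
\]
The vector on the right has mean $\rho h+\alpha^2(\E\ell)u$. By convexity, the squared norm of this mean is at most $\rho\|h\|^2+\alpha^3(\E\ell)^2\|u\|^2$. The variance of the vector is at most $\alpha^2(A+\|\zeta\|_{L^2})^2$, where
\[
A^2=\alpha^2\Var(\ell)\|u\|^2+\E\ell^2\,\E\|e\|^2 .
\]
Lemma \ref{lemkey}(b) gives $\alpha(\E\ell)^2\|u\|^2+A^2\le\Delta(\alpha)\E\ell^2$. Hence
\[
\E\|h_+\|^2\le\rho\|h\|^2+\alpha^2\Big(\sqrt{\Delta(\alpha)\E\ell^2}+\|\zeta\|_{L^2}\Big)^2,
\]
which proves \eqref{rec}.

To construct a schedule, let $\Lambda=(\sqrt{5\Delta(1/T)}+C)^2$ and $M=\sigma^2+a_0$. If $\Lambda>n$, take all steps equal to zero. Otherwise set
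\[
\tau_0=\max\{2,8\Lambda/b\},\qquad k=\tau+\tau_0,\qquad\alpha_\tau=2/k,\qquad B=8\Lambda M/b .
\]
Then $\alpha_\tau\ge2/(9T)$, so $\Delta(\alpha_\tau)\le5\Delta(1/T)$. If $a_\tau\le B/k$, then $\sigma^2+a_\tau\le2M$, and \eqref{rec} gives
\[
a_{\tau+1}\le(1-2/k)B/k+B/k^2\le B/(k+1).
\]
If $\tau_0=8\Lambda/b$, the induction starts from $a_0\le M=B/\tau_0$. If $\tau_0=2$, then $\alpha_0=1$ and $a_1\le B/3$ directly. In both cases $a_T\le B/T=8\Lambda M/n$.

\medskip\noindent\textbf{Part (ii).} By continuity we may assume that all $\alpha_\tau>0$. Since $\Dc=\Cc$, equation \eqref{step} reads
\[
h_{\tau+1}=\rho_\tau h_\tau+\alpha_\tau Y_\tau,\qquad Y_\tau=\ell_\tau g_\tau+\zeta_\tau-\nu_\tau,\qquad\nu_\tau\in\Cc^\circ .
\]
For $j\le\tau$, the vector $h_j$ lies in $\Cc$ and is determined before step $\tau$. Hence $\E\ip{h_j}{Y_\tau}\ge0$, and so
\begin{equation}\label{energy}
a_{\tau+1}\ge\rho_\tau^2a_\tau+\alpha_\tau^2\E\|Y_\tau\|^2,\qquad\E\ip{h_j}{h_{\tau+1}}\ge\rho_\tau\E\ip{h_j}{h_\tau}\quad(j\le\tau).
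\end{equation}
These would be equalities if $h_0,Y_0,Y_1,\dots$ were orthogonal in $L^2$. By induction, each $\E\ip{h_j}{h_\tau}$ is at least the value it would have in the orthogonal case.

Expand the error of the average as $\bar h=c_*h_0+\sum_{j<T}c_jY_j$. The coefficients are deterministic and nonnegative, and they sum to one. Because the averaging weights are nonnegative,
\begin{equation}\label{orth}
R^2:=\E\|\bar h\|^2\ \ge\ c_*^2\|h_0\|^2+\sum_jc_j^2\,\E\|Y_j\|^2 .
\end{equation}

Take the certificate at level $1/T$, with $\Delta=\Delta(1/T)$. Since $\ip{\nu_j}{u+e(g_j)}\le0$, inequality \eqref{test} gives
\begin{equation}\label{testY}
\ip{\E Y_j}{u}+\|Y_j\|_{L^2}\|e\|_{L^2}\ \ge\ \E\ip{\ell_jg_j+\zeta_j}{u+e(g_j)}\ \ge\ \frac{c\,\Delta}{\sqrt b}\,\E\sigma_{h_j}.
\end{equation}
Multiply by $c_j$ and sum. By Lemma \ref{lemkey}(a), $\ip{h_0}{u}\ge0$. So the first terms on the left add up to at most $\ip{\E\bar h}{u}\le R\sqrt{T\Delta}$. By \eqref{orth} and Cauchy--Schwarz, the second terms also add up to at most $R\sqrt{T\Delta}$. Therefore
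\begin{equation}\label{master}
R\ \ge\ c\,\sqrt{\frac{\Delta(1/T)}{bT}}\ \sum_jc_j\,\E\sigma_{h_j}.
\end{equation}
If $c_*\ge1/2$, then (ii) follows from \eqref{orth}. Otherwise it follows from \eqref{master}, since $\sigma_{h_j}\ge\sigma$.

\medskip\noindent\textbf{Part (iii).} By \eqref{energy}, $\E\sigma_{h_j}\ge\E\|h_j\|\ge\|h_0\|\prod_{k<j}\rho_k$. For the last iterate, the sum in \eqref{master} is therefore at least $\|h_0\|\sum_j\alpha_j\prod_{k\ne j}\rho_k$.

Cut time into consecutive blocks, closing a block as soon as its step sizes sum to at least $1/2$. In a closed block, let $\alpha'$ be the last step size and let $A<1/2$ be the sum of the others. Within this block,
\[
\sum_j\alpha_j\prod_{k\ne j}\rho_k\ge(1-A)\big(\alpha'+(1-\alpha')A\big)\ge\tfrac12\max\{\alpha',A\}\ge\tfrac18 .
\]
The block has some length $T'\le T$, and $\Delta(1/T')/T'\ge\Delta(1/T)/T$. Apply \eqref{master} to the block, conditionally on its starting point. If $n\le c\Delta(1/T)$ with $c$ small, the block does not decrease the mean squared error. In the remaining unclosed block $\prod\rho_k\ge1/2$, so by \eqref{energy} the mean squared error decreases by at most a factor of four. \qed

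\medskip\noindent\textbf{Proof of Corollary \ref{corexact}.} Inequality \eqref{rec} gives $\limsup_\tau a_\tau\le(1+o(1))\sigma^2\gamma/(1-\gamma)$. For the lower bound, use the certificate at level $\alpha$, with $\Delta=\Delta(\alpha)$. Lemma \ref{lemkey}(c) at level $\alpha/2$, applied to $e+\alpha u$, gives $\Delta(\alpha/2)\le2\Delta-\E\|e\|^2$. Hence $\E\|e\|^2=o(\Delta)$. By \eqref{energy} and \eqref{rec}, for large $\tau$,
\[
\alpha^2\E\|Y_\tau\|^2\le a_{\tau+1}-(1-\alpha)^2a_\tau=O(\alpha\sigma^2).
\]

Let $m_\tau=\sqrt{\alpha/\Delta}\,\ip{\E h_\tau}{u}$. Then $0\le m_\tau\le\|\E h_\tau\|$, and Jensen's inequality gives $\E\sigma_{h_\tau}\ge(\sigma^2+m_\tau^2)^{1/2}$. Inequality \eqref{testY} holds for this certificate too. By \eqref{test}, its constant $c$ can be replaced by $1-o(1)$. Thus, for large $\tau$,
\[
m_{\tau+1}\ge(1-\alpha)m_\tau+\alpha\big(\sqrt\gamma-o(1)\big)\sqrt{\sigma^2+m_\tau^2}.
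\]
So $m=\liminf_\tau m_\tau$ satisfies $m^2\ge(\gamma-o(1))(\sigma^2+m^2)$, which is the matching lower bound. \qed

\subsection{Proof of Proposition \ref{propsmall}}

The new link has the same $\mu$ and $\kappa$, and its noise is $\varepsilon w$. The rescaled error $h_\tau/\varepsilon$ follows the original recursion with $\Dc/\varepsilon$ in place of $\Dc$. As $\varepsilon\downarrow0$, these sets increase and their union is dense in $\Cc$. Hence $\Pc_{\Dc/\varepsilon}\to P$ pointwise. The convergence is uniform on bounded sets because projections are $1$-Lipschitz.

For Theorem \ref{thmpass}, take any sequence $\varepsilon_k\to0$, with any schedules and averaging weights. Pass to a subsequence along which the schedules and weights converge. The rescaled iterates then converge almost surely to the conic ones, and Fatou's lemma gives the claim.

For Theorem \ref{thmfixed}, fix $(X,w)$ in the good event. By part (i), there is a number $M$, independent of $\varepsilon$, such that $\|h_\tau\|\le\varepsilon M$ with probability at least $1/2$ for all large $\tau$. Choose $N$ so that the conic bound $R^2\ge c\sigma^2\Phi$ holds over $N$ steps from every starting point of norm at most $M$. There are finitely many index sequences of length $N$. So for small $\varepsilon$, half of this bound holds for $\Dc/\varepsilon$, uniformly over such starting points. Apply this to consecutive windows of length $N$. \qed

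\subsection{Proof of Theorem \ref{thmrelax}}

We need a martingale inequality with leading constant one.

\begin{lemma}\label{lembdg}
Let $B$ be a Brownian motion in $\R^p$ with respect to some filtration, and let $A$ be an integrable stopping time. If $n_0\ge1$, then
\[
\|\psi(B_A)\|_{L^2}\le\big(\sqrt{n_0}+Cn_0^{1/6}\big)\sqrt{\E A}.
\]
\end{lemma}

\begin{proof}
Let $L=\exp(2n_0^{1/3})$, $t=C_1n_0^{1/6}$ and $\omega=\sqrt{n_0}+t$. We first show that, for $C_1$ large,
\begin{equation}\label{sup}
\E\sup_{0\le r\le L}\big(\psi(B_r)-\omega\sqrt r\big)_+^2\le C .
\end{equation}
Let $M_j$ be the supremum of $\psi(B_r)$ over $[j/n_0,(j+1)/n_0]$. Doob's inequality gives $\E M_0^2\le4$, and sublinearity gives $\E M_j\le\sqrt j+2$. For $j\ge1$, Gaussian concentration with variance $(j+1)/n_0$ yields
\[
\E\big(M_j-2-\omega\sqrt{j/n_0}\big)_+^2\le\frac{2(j+1)}{n_0}\exp(-t^2/4).
\]
The sum over $1\le j\le Ln_0$ is at most $4L^2n_0\exp(-t^2/4)\le1$. This proves \eqref{sup}.

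Now let $r_k=L^{k+U}$ for $k\in\mathbb Z$, where $U$ is uniform on $[0,1]$ and independent of everything else. Splitting $B_A$ into its increments over the intervals $[r_k,r_{k+1}]$ gives
\[
\psi(B_A)\le\omega\sum_{r_k<A}\sqrt{\min\{A,r_{k+1}\}}+\sum_{r_k<A}\sqrt{r_k}\,S_k ,
\]
where $S_k=r_k^{-1/2}\sup_{0\le r\le r_{k+1}-r_k}(\psi(B_{r_k+r}-B_{r_k})-\omega\sqrt r)_+$.

Given $U$, the variable $S_k$ is independent of the past at time $r_k$ and is known at time $r_{k+1}$. By scaling and \eqref{sup}, its second moment is at most $C$. The means of the $S_k$ contribute at most $C\sqrt A$ to the second sum. The centered terms are orthogonal, with total second moment at most $C\,\E\sum_{r_k<A}r_k\le C\,\E A$.

On the event $A>0$, write the largest $r_k<A$ as $AL^{-U'}$. Given $A$, the variable $U'$ is uniform on $[0,1]$. The first sum is at most $\sqrt A\,(1+2L^{-U'/2})$, whose second moment is at most $(1+12/\log L)\E A$. Hence
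\[
\|\psi(B_A)\|_{L^2}\le\big(\omega(1+3n_0^{-1/3})+C\big)\sqrt{\E A},
\]
which proves the lemma.
\end{proof}

Fix $\tau$, and let $c_*=\prod_{k<\tau}(1-\alpha_k)$ and $c_j=\alpha_j\prod_{j<k<\tau}(1-\alpha_k)$. When Lemma \ref{lemnoise} is applied to \eqref{relax}, the terms $\pm h_j$ cancel, leaving
\[
z_\tau-\mu\theta^*=c_*h_0+\sum_{j<\tau}c_j\ell_jg_j+\sum_{j<\tau}c_j\zeta_j .
\]
Each $g_j$ is independent of $\ell_j$ and of the past. Realize it as a Brownian increment over a unit interval, with $\ell_j$ revealed at the start of that interval. The Dambis--Dubins--Schwarz time change then writes the first sum as $B_A$, with the stopping time $A=\sum_jc_j^2\ell_j^2$. The second sum has orthogonal terms. By \eqref{polar} and Lemma \ref{lembdg},
\[
\|h_\tau\|_{L^2}\le c_*\|h_0\|+\big(\sqrt{n_0}+Cn_0^{1/6}\big)\Big(\sum_{j<\tau}c_j^2\big(\sigma^2+\E\|h_j\|^2\big)\Big)^{1/2}.
\]
Squaring gives $\E\|h_\tau\|^2\le c_*^2\bar a_0+\bar n\sum_{j<\tau}c_j^2(\sigma^2+\E\|h_j\|^2)$. The sequence $\bar a_\tau$ satisfies the same relation with equality, so the first claim follows by induction.

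For the stated schedule, $1/\bar a_{\tau+1}=1/\bar a_\tau+1/(\bar n(\sigma^2+\bar a_\tau))$. Let $\vartheta=\bar a_\tau/(\sigma^2+\bar a_\tau)\le1$. In one step, the quantity $\bar n\sigma^2/\bar a_\tau-(\bar n+1)\log\bar a_\tau$ increases by
\[
1-\vartheta+(\bar n+1)\log(1+\vartheta/\bar n)\ge1 .
\]
As long as $\bar a_\tau>\delta$, its total increase is less than $\bar n\sigma^2/\delta+(\bar n+1)\log(\bar a_0/\delta)$. This proves the second claim. \qed

\subsection{Proof of Proposition \ref{propl1}}

Use the notation of \eqref{l1cone}, and let $\lambda$ attain $J(\alpha)$. Let $z$ be the soft thresholding of $g'$ at level $\lambda$, and put $M_1=\E\|z\|_1$ and $M_2=\E\|z\|^2$. Optimality of $\lambda$ gives $M_1=s\lambda/\alpha$, so that $J(\alpha)=s+\lambda M_1+M_2$.

The vector $\nu=\lambda\varsigma+g'-z$ lies in $\Cc^\circ$. Lemma \ref{lemkey}(c) with $Y=g-\nu$ gives $\Delta(\alpha)\le J(\alpha)$.

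For the lower bound, let $\Pi$ project onto the vectors supported on $S$ and orthogonal to $\varsigma$. Then $v=z-(\|z\|_1/s)\varsigma+\Pi g$ lies in $\Cc$, and
\[
\E\ip gv=M_2+\lambda M_1+s-1,\qquad\Var(v)\le(1+1/s)M_2+s-1,\qquad\alpha\|\E v\|^2=\lambda M_1 .
\]
Thus $\Delta(\alpha)\ge(1-1/s)M_2+\lambda M_1+s-1\ge(1-1/s)J(\alpha)$.

It remains to estimate $J$. Put $k=s/\alpha$ and $Q(\lambda)=\E(|g_1|-\lambda)_+^2$. Then $c\exp(-\lambda^2)\le Q(\lambda)\le\exp(-\lambda^2/2)$, and $\log Q(\lambda)\sim-\lambda^2/2$ as $\lambda\to\infty$. If $p\le3k$, the choice $\lambda=0$ gives $J\le p$, and separating the cases $\lambda\le1$ and $\lambda>1$ gives $J\gtrsim p$. If $p>3k$, the choice $\lambda^2=2\log(p/k)$ gives $J\le2k\log(p/k)+2k$, and splitting at $\lambda^2=\frac12\log(p/k)$ gives $J\gtrsim k\log(p/k)$. When $p/k\to\infty$, splitting at $\lambda^2=(2-\delta)\log(p/k)$ for arbitrary $\delta>0$ gives the constant $2$. \qed

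{\small
\begin{thebibliography}{99}
\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS}, 2012.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem{BEL} S. Bubeck, R. Eldan and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.}, 2018.
\bibitem{Dar} N. Darapaneni. Zero temperature versus long time for diffusions driven by metric projections onto convex sets. arXiv:2610.35145.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 2024.
\bibitem{DR} J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 2021.
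\bibitem{FB} N. Flammarion and F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. arXiv:1702.06429.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{JN} H. Jeong and D. Needell. Linear convergence of reshuffling Kaczmarz methods with sparse constraints. arXiv:2304.10123.
\bibitem{MKTZ} A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborov\'a. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. \emph{Allerton}, 2017.
\bibitem{MT} M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 2014. arXiv:1308.5265.
\bibitem{MQ} A. Milzarek and J. Qiu. Convergence of a normal map-based prox-SGD method under the KL inequality. Preprint, 2023.
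\bibitem{Mou} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem{NSW} D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. arXiv:1310.5715.
\bibitem{OH} S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 2016.
\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Fast and reliable parameter estimation from nonlinear observations. arXiv:1610.07108.
\bibitem{PZ} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
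\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{RWD} T. Robertson, F. T. Wright and R. L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 2009.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. \emph{NeurIPS}, 2015.
\bibitem{Xiao} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{J. Mach. Learn. Res.}, 2010.
\bibitem{Zou} D. Zou, J. Wu, V. Braverman, Q. Gu and S. M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{COLT}, 2021.
\end{thebibliography}
}
\end{document}
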